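# SHARP APPROXIMATION THRESHOLDS FOR TRUSS OPTIMIZATION WITH A CONTACT GAP

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a linear-elastic structure in frictionless contact whose stiffness matrix is linear in the design. Minimizing the sum of the compliance $f^Tu$ and the gap term $g^T\lambda$ is then a convex problem. We ask how good the resulting design is when the two terms are valued differently, and whether any efficient algorithm can do better. For nonnegative gaps, its compliance is at most $4/3$ times the least possible. We prove that every smaller factor is strongly NP-hard to achieve, even for plane trusses on a prescribed ground structure with one point load, one contact node and no bounds on individual bar volumes.

More generally, we find the exact worst-case factor of the same design for every continuous, nondecreasing, positive and positively homogeneous function of the strain energy and the gap term. Every smaller factor is again NP-hard, if a lower bound on one bar volume is allowed. Unless P = NP, the multiples of $f^Tu+g^T\lambda$ are the only objectives in this class that have a polynomial-time approximation scheme.

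**Key words.** structural optimization, unilateral contact, equilibrium constraints, hardness of approximation, Braess paradox

## 1. Introduction

The compliance of a structure is the work $f^Tu$ of the load $f$ on the equilibrium displacement $u$. Under a unit point load it is simply the deflection of the loaded point. For trusses and variable thickness sheets on fixed supports, it is a convex function of the design.

When the structure may touch an obstacle, Patriksson and Petersson [15] minimize instead
$$f^Tu+g^T\lambda ,$$
where $g$ contains the initial gaps and $\lambda$ the contact forces. By a result of Petersson and Klarbring [17], this choice turns the bilevel design problem into a convex–concave saddle problem. The subgradient method of [15] rests on this fact, as does the later convex formulation of Kanno [10].

A designer may, however, care only about the deflection, or may wish to penalize contact forces more heavily. The choice of objective has been discussed for the related case of prescribed support displacements [11, 16], but we know of no worst-case comparison of the resulting designs. We therefore ask two questions. How much is lost by using the saddle point design for another objective? Can an efficient algorithm recover part of the loss?

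We answer both for nonnegative gaps and for a class of objectives $\Phi$ defined in Section 2. The loss is at most an explicit factor $\rho(\Phi)$ (Theorem 3.2). Our main result is that every smaller factor is NP-hard to achieve (Theorem 4.5). Thus, unless P = NP, one convex program, which does not depend on $\Phi$, gives the best worst-case guarantee for the whole class. For the objective $f^Tu+\theta g^T\lambda$ the factor is
$$\rho_\theta=\frac{4}{(1+\theta)(3-\theta)}\quad(-1<\theta\le1),\qquad \rho_\theta=\frac{(1+\theta)^2}{4\theta}\quad(\theta\ge1).\tag{1}$$
For $\theta\ge0$ the hardness needs no bounds on the bar volumes. For $\theta<0$ we use a lower bound on one bar.

The closest earlier work concerns traffic networks with affine delays. There the total delay plays the part of the compliance, and the Beckmann potential that of the saddle objective. A mechanical form of the Braess paradox is due to Cohen and Horowitz [4]. The constant $4/3$ is the price of anarchy of Roughgarden and Tardos [19], and the expressions (1) occur for altruistic and toll-sensitive travellers [3, 14]. Worst-case analysis of convex substitutes for network design goes back to Marcotte [13]. Our upper bound adapts the variational inequality argument of Correa, Schulz and Stier-Moses [5], and it is the easy half of the result.

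Roughgarden [18] proved that the factor $4/3$ is NP-hard to beat when arcs may be deleted from a network. Bhaskar, Ligett and Schulman [1] and Gairing, Harks and Klimm [7] obtained the same threshold for continuous network design under budget constraints. The reductions in [1, 18] use directed disjoint paths. In mechanical terms, they need a unilateral constraint on every arc, as well as members of prescribed stiffness. Our equilibrium problem has *a single complementarity condition*, so it has only two regimes: the gap is open or closed. It is realized by an actual plane truss, and one construction gives the exact threshold for every objective in the class.

## 2. Problem Statements

**2.1. The Equilibrium Problem.** We use the model of [15]. The stiffness matrix of a design $h\in\Re^m_+$ is $K(h)=\sum_i h_iK_i$, where the $n\times n$ matrices $K_i$ are symmetric and positive semidefinite. The admissible displacements form the set
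$$\mathcal U=\{u\in\Re^n\mid Cu\le g\},$$
where $C$ is $r\times n$ and $CC^T=I$. *We assume throughout that $g\ge0$.* An equilibrium is a pair $(u,\lambda)$ with
$$K(h)u+C^T\lambda=f,\qquad Cu\le g,\qquad\lambda\ge0,\qquad\lambda^T(Cu-g)=0.\tag{2}$$
These are the optimality conditions for minimizing $\Pi(u,h)=\frac12u^TK(h)u-f^Tu$ over $\mathcal U$. Put
$$J(h)=\sup_{u\in\mathcal U}\{2f^Tu-u^TK(h)u\}.$$
A quadratic function that is bounded below on a polyhedron attains its minimum there [6]. Hence an equilibrium exists exactly when $J(h)<\infty$. We then say that $h$ *carries the load*, and define
$$W(h)=u^TK(h)u\ge0,\qquad G(h)=g^T\lambda\ge0 .$$
Thus $W$ is twice the strain energy. From (2),
$$f^Tu=W+G,\qquad J=f^Tu+g^T\lambda=W+2G.\tag{3}$$
All minimizers of $\Pi(\cdot,h)$ share the values $K(h)u$ and $f^Tu$, so $W$ and $G$ do not depend on the equilibrium chosen. For rational data they can be computed exactly in polynomial time, by convex quadratic programming [12].

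In a truss, $h_i$ is the volume of bar $i$. If $E$ is Young's modulus and the bar has length $\ell_i$ and elongation $e_i(u)$, then $u^TK_iu=Ee_i(u)^2/\ell_i^2$, and the axial force is $s_i=Eh_ie_i(u)/\ell_i^2$.

We shall need the complementary energy bound. Suppose that $h>0$, and that forces $\hat s_i$ and $\hat\lambda\ge0$ balance the load, that is, $f^Tu=\sum_i\hat s_ie_i(u)+\hat\lambda^TCu$ for all $u$. Completing the square for each bar gives
$$J(h)\le\sum_i\frac{\hat s_i^2\ell_i^2}{Eh_i}+2g^T\hat\lambda.\tag{4}$$

**2.2. The Design Optimization Problems.** The design set is
$$\mathcal H=\{h\mid 1^Th=V,\ \underline h\le h\le\overline h\},\qquad\underline h\ge0.$$
As in [15], we assume that $K(h)$ is positive definite for some $h\in\mathcal H$. We say that there are *no bounds* if $\underline h=0$ and $\overline h=V1$.

The function $\Pi$ has a saddle point $(u^*,h^*)\in\mathcal U\times\mathcal H$ [15, 17]:
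$$\Pi(u^*,h)\le\Pi(u^*,h^*)\le\Pi(u,h^*),\qquad\forall(u,h)\in\mathcal U\times\mathcal H.\tag{5}$$
We call $h^*$ a *saddle point design*. It minimizes $J$ over $\mathcal H$, and we write $W^*,G^*,J^*$ for its values of $W,G,J$.

DEFINITION 2.1. A *criterion* is a continuous function $\Phi:\Re^2_+\to\Re_+$ that is nondecreasing in each argument, positively homogeneous of degree one, and positive except at the origin. It is *work-monotone* if it is also nondecreasing in $f^Tu$ and $g^T\lambda$, that is,
$$W+G\le W'+G',\quad G\le G'\quad\Longrightarrow\quad\Phi(W,G)\le\Phi(W',G').$$

The objective $f^Tu+\theta g^T\lambda$ corresponds to $\Phi_\theta=W+(1+\theta)G$. This is a criterion for $\theta>-1$, and it is work-monotone for $\theta\ge0$. A nonlinear work-monotone example is $\max\{f^Tu,\theta g^T\lambda\}$ with $\theta>1$.

Let $F_\Phi(h)=\Phi(W(h),G(h))$ if $h$ carries the load, and $F_\Phi(h)=+\infty$ otherwise. A design $h\in\mathcal H$ is *$\alpha$-approximate* if $F_\Phi(h)\le\alpha\inf_{\mathcal H}F_\Phi$. The threshold will be
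$$\rho(\Phi)=\sup_{0<a,b<1}\ \frac{\Phi\big(a^2,\,a(1-a)\big)}{\Phi\big(b^2,\,a(1-b)\big)}.\tag{6}$$
By continuity, the supremum is the same over $0<a\le1$, $0\le b\le1$. Taking $a=b$ shows that $\rho(\Phi)\ge1$. It is finite because $\Phi$ lies between two positive multiples of $W+2G$, and
$$b^2+2a(1-b)=a^2+2a(1-a)+(a-b)^2.\tag{7}$$

## 3. A guarantee for the saddle point design

The results of this section hold for every structure described in Section 2, including discretized sheets.

**3.1. Comparing two designs.**

LEMMA 3.1. *Let $h\in\mathcal H$ carry the load, with values $W$ and $G$. Then*
$$W^*+G^*\le\sqrt{W^*W}+G.\tag{8}$$
*Equivalently, $(\sqrt W-\sqrt{W^*})^2\le J(h)-J^*$.*

*Proof.* The second inequality in (5) says that $u^*$ is an equilibrium displacement of $h^*$. The first gives $(u^*)^TK(h)u^*\le W^*$. Let $(u,\lambda)$ be an equilibrium of $h$. By (2) and the Cauchy–Schwarz inequality,
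$$W^*+G^*=f^Tu^*=u^TK(h)u^*+\lambda^TCu^*\le\sqrt{WW^*}+G.$$
The second form follows from (3). ∎

THEOREM 3.2. (Approximation guarantee) *Every saddle point design is $\rho(\Phi)$-approximate for every criterion $\Phi$.*

*Proof.* Let $h\in\mathcal H$ carry the load. If $W^*=0$, then (8) gives $G^*\le G$, and so $F_\Phi(h^*)\le F_\Phi(h)$.

Otherwise, multiply $W^*,G^*,W,G$ by $W^*/(W^*+G^*)^2$. This preserves (8) and the ratio of the two objective values. Afterwards $(W^*,G^*)=(a^2,a(1-a))$ for some $a\in(0,1]$, and (8) reads $G\ge a(1-\sqrt W)$.

Put $b=\min\{1,\sqrt W\}$. Then $W\ge b^2$ and $G\ge a(1-b)$. The claim follows from monotonicity and (6). ∎

Section 5.1 shows that this factor is the exact worst case of the saddle point design.

**3.2. Generating a design.** The method of [15] applies projected subgradient steps of harmonic length to $\max_{h\in\mathcal H}\Pi(\cdot,h)$, and forms the running average $h(k)$ of the maximizing designs. If the subgradients remain bounded, then $J(h(k))\to J^*$ [15, Thms. 3.2 and 3.6]. Part (i) below therefore applies to this sequence.

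PROPOSITION 3.3. *Fix a criterion $\Phi$.*

(i) *If $h(k)\in\mathcal H$ and $J(h(k))\to J^*$, then $F_\Phi(h(k))\to F_\Phi(h^*)$.*

(ii) *For each fixed $\alpha>\rho(\Phi)$, an $\alpha$-approximate design can be computed from rational data in polynomial time.*

*Proof.* In (i), Lemma 3.1 gives $W(h(k))\to W^*$, and then (3) gives $G(h(k))\to G^*$.

For (ii), suppose that $J(h)\le(1+\delta)J^*$ with $0<\delta\le1$. The same two relations give
$$|W-W^*|\le3\sqrt\delta\,J^*,\qquad|G-G^*|\le2\sqrt\delta\,J^*.$$
The function $\Phi$ is homogeneous, uniformly continuous on bounded sets, and bounded away from zero on the segment $W+2G=1$. Hence $h$ is $\alpha$-approximate once $\delta$ is below a constant depending only on $\Phi$ and $\alpha$. It remains to find such an $h$.

We have $J^*\ge J(V1)$, and $J(V1)$ is a rational number of polynomial size. If $J(V1)=0$, replace $u$ by $tu$ in the definition of $J$ and let $t\downarrow0$. This shows that $f^Tu\le0$ on $\mathcal U$. Then $J\equiv0$ and every design is optimal.

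Assume now that $J(V1)>0$. Let $h^0$ be the point of $\mathcal H$ on the segment from $\underline h$ to $\overline h$. It has maximal support in $\mathcal H$, so $K(h^0)$ is positive definite. Put $t=\delta/4$ and $\mathcal H_t=(1-t)\mathcal H+th^0$. Since $(1-t)\mathcal U\subset\mathcal U$,
$$\min_{\mathcal H_t}J\le J((1-t)h^*)\le J^*/(1-t)\le(1+\delta/2)J^*.$$
On $\mathcal H_t$ we have $K(h)\succeq tK(h^0)$. There the convex function $J$ and its gradient $(-u^TK_iu)_i$ are computable in polynomial time, and are bounded by numbers of polynomial size. The ellipsoid method [9] therefore minimizes $J$ over $\mathcal H_t$ to within $\delta J(V1)/2$ in polynomial time. ∎

**3.3. Evaluating the factor.**

PROPOSITION 3.4.

(i) *For $\theta>-1$, $\rho(\Phi_\theta)$ is given by (1).*

(ii) *A criterion has $\rho(\Phi)=1$ if and only if it is a multiple of $W+2G$.*

*Proof.* (i) Let $\gamma=1+\theta$. The quotient in (6) is
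$$\frac{a(\gamma-\theta a)}{b^2+\gamma a(1-b)},$$
and the best $b$ is $\min\{1,\gamma a/2\}$. For $a\le2/\gamma$ the quotient becomes $(\gamma-\theta a)/(\gamma-\gamma^2a/4)$. This is nondecreasing in $a$, because $\gamma^2\ge4\theta$. If $\theta\le1$, the maximum is thus at $a=1$, which gives the first formula.

If $\theta\ge1$, the quotient equals $a(\gamma-\theta a)$ for $a\ge2/\gamma$. Its maximum is at $a=\gamma/(2\theta)\in[2/\gamma,1]$, which gives the second formula.

(ii) Sufficiency follows from (7). Conversely, let $\rho(\Phi)=1$. Take $s,s',G>0$ with $G'=G+s(s-s')>0$. Apply (6) with $a=s/c$ and $b=s'/c$, where $c=s+G/s$. By homogeneity,
$$\Phi(s^2,G)\le\Phi(s'^2,G').$$
This step increases $W+2G$ by $(s-s')^2$.

Now let $(s^2,G)$ and $(\tilde s^2,\tilde G)$, with $s,\tilde s>0$, be points of the open quadrant with the same value of $W+2G$. Pass from $s$ to $\tilde s$ in $k$ equal steps of the above kind. The second coordinate stays positive, since $W+2G$ does not decrease and $W$ stays between $s^2$ and $\tilde s^2$. Hence
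$$\Phi(s^2,G)\le\Phi\big(\tilde s^2,\ \tilde G+(s-\tilde s)^2/(2k)\big).$$
Let $k\to\infty$, and then exchange the two points. It follows that $\Phi$ depends only on $W+2G$. Homogeneity and continuity complete the proof. ∎

## 4. A matching hardness result

**4.1. Motivation.** Let a node $A$ hang from a bar inclined at $45^\circ$, at height $a<1$ above a smooth floor, under a unit vertical load. Normalize the bar so that it exerts the force $q(-1,1)$ with $q=x+v$, where $x$ and $v$ are the rightward and downward displacements of $A$. Compare two situations.

- If $A$ is *held* at $x=0$, then $q=a$ and $(W,G)=(a^2,a(1-a))$.
- If $A$ is *released* and pulled to the right by a force $b\in(0,1)$, then $q=b$ and $(W,G)=(b^2,a(1-b))$.

These are the two points in (6). We shall attach to $A$ a small truss that acts as a lock. A design can release $A$ if a given combinatorial problem has a solution. Otherwise, every design of moderate energy holds $A$ almost fixed, however its volume is distributed.

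**4.2. The graph.** We reduce from SET SPLITTING, which is NP-complete [8, problem SP4]. An instance consists of nonempty subsets $D_1,\dots,D_\nu$ of a finite set $D$, with $\nu\ge1$. It is *splittable* if some $T\subset D$ has the property that every $D_j$ meets both $T$ and $D\setminus T$.

Define a connected graph $\Gamma$ as follows.

- The vertices are $A$, $A'$, $\Omega$, the elements $d\in D$, and two vertices $j^+,j^-$ for each $j=1,\dots,\nu$.
- The edges are $AA'$, the edges $A'd$ and $d\Omega$ for $d\in D$, and the edges $dj^+$ and $dj^-$ for $d\in D_j$.
- The vertex weights are $\beta(A)=-\nu$, $\beta(\Omega)=\nu$ and $\beta(j^\pm)=\pm1$. All other weights are zero.

A vertex set $S$ is a *connected cut* if $A\in S$, $\Omega\notin S$, and both $S$ and its complement induce connected subgraphs. Encoding set splitting by connected partitions is a known device [2]. Connected partitions have also been used to prove hardness of discrete electrical network reconfiguration [20].

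LEMMA 4.1. *The instance is splittable if and only if some connected cut has $\beta(S)=0$.*

*Proof.* If $T$ splits the instance, take $S=\{A,A'\}\cup T\cup\{1^+,\dots,\nu^+\}$.

Conversely, $\beta(S)=0$ forces $j^+\in S$ and $j^-\notin S$ for all $j$. By connectedness, $j^+$ has a neighbour in $S$ and $j^-$ has a neighbour outside $S$. Hence $T=S\cap D$ splits the instance. ∎

**4.3. The truss.** Fix rational numbers $a,b\in(0,1)$ and $\varepsilon\in(0,1/4]$, and an integer $M\ge\varepsilon^{-4}+\varepsilon^{-1}+1$. Define
$$p_A=-M\nu+b,\qquad p_\Omega=M\nu-b,\qquad p_w=M\beta(w)\ \text{ for all other vertices }w.$$
These numbers sum to zero. They will be horizontal forces on the vertices, all produced from one point load by a polygonal chain of bars.

*Nodes.* List the vertices other than $A$ as $w_0=A',w_1,\dots,w_N=\Omega$. Put
$$\sigma_i=\sum_{j=i}^Np_{w_j},\qquad Z_0=A=(0,0),\qquad Z_i=Z_{i-1}+(\sigma_i,1),\qquad i=1,\dots,N.$$
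Place $w_i$ at $(X_i,i)$. Here $X_0<\dots<X_N$ are polynomially bounded integers that exceed the abscissa of every $Z_j$ by at least one. One more node $P$ is placed at $(-L,L)$, with $L$ chosen below.

*Supports.* The nodes $P$ and $\Omega$ are pinned. The nodes $w_0,\dots,w_{N-1}$ are on bilateral rollers that allow only horizontal motion. The nodes $Z_0,\dots,Z_N$ are free.

*Bars.* There are four kinds, $m$ bars in all:

- the *main bar* $PA$, which has index $0$;
- the *graph bars*, one for each edge of $\Gamma$;
- the *chain bars* $Z_{i-1}Z_i$, for $i=1,\dots,N$;
- the horizontal *links* $Z_iw_i$, for $i=1,\dots,N$.

Bars may cross without being joined. Crossings are removed in Section 5.2.

*Load and contact.* A unit downward force acts at $Z_N$. The only contact condition is $v\le a$, where $v$ is the downward displacement of $A$.

*Scale.* Let $B=1+\sum_w|p_w|$, and let $\Lambda$ be the least integer that bounds the lengths of all bars but the main one. Set
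$$\delta=\frac\varepsilon5,\qquad L=\left\lceil\frac{mB\Lambda^2}{\delta}\right\rceil,\qquad E=4L^2,\qquad V=1,\qquad\mu=\frac{\delta^2}{4Em^2}.$$
For fixed $a,b,\varepsilon$ and $M$, all numerators and denominators in these data are bounded by a polynomial in $|D|+\nu$.

Write $x_w$ for the horizontal displacement of a vertex $w$, and $x=x_A$. Every graph bar has horizontal extent at least one, and the only graph bar at $A$ is horizontal. A graph bar $ww'$ therefore exerts on $w$ a horizontal force $-\kappa_{ww'}(x_w-x_{w'})$, where $\kappa_{ww'}$ is a positive multiple of its volume. It contributes $\kappa_{ww'}(x_w-x_{w'})^2$ to $W$.

The main bar has length $\sqrt2L$ and elongation $(x+v)/\sqrt2$. It contributes $h_0(x+v)^2$ to $W$, and it exerts on $A$ the force $q(-1,1)$, where
$$q=h_0(x+v).\tag{9}$$

The matrix $K(h)$ is positive definite for $h>0$. Indeed, suppose that all elongations vanish. Then all $x_w$ vanish, since $\Gamma$ is connected and $x_\Omega=0$. The main bar gives $v=0$. Finally, $Z_1,\dots,Z_N$ are fixed in turn, each by its link and the chain bar below it.

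**4.4. Propositions.**

LEMMA 4.2. (Statics) *At any equilibrium of any design $h\ge0$, we have $\lambda=1-q$. Moreover, for every connected cut $S$,*
$$\sum_{ww':\ w\in S,\ w'\notin S}\kappa_{ww'}(x_w-x_{w'})=M\beta(S)+b-q.\tag{10}$$

*Proof.* The links are horizontal. Vertical equilibrium at $Z_N,\dots,Z_1$ therefore shows that chain bar $i$ exerts the force $(\sigma_i,1)$ on $Z_i$, and the opposite force on $Z_{i-1}$.

Horizontal equilibrium at $Z_i$ then shows that its link exerts on $w_i$ the horizontal force $\sigma_i-\sigma_{i+1}=p_{w_i}$, where $\sigma_{N+1}=0$. Since $p_{A'}=0$, the force of the chain on $A$ is $(-\sigma_1,-1)=(p_A,-1)$.

Vertical equilibrium at $A$ now gives $q+\lambda=1$. Summing horizontal equilibrium over the vertices of $S$ gives (10). ∎

The next lemma is the step that controls all real-valued designs at once.

LEMMA 4.3. (The lock) *If the instance is not splittable, then every equilibrium of every design $h\ge0$ satisfies*
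$$W\ge(M-|q-b|)\,|x|.$$

*Proof.* By Lemma 4.1 and the integrality of $\beta$, the right-hand side of (10) has absolute value at least $M-|q-b|$ for every connected cut.

Suppose that $x>0$, and let $0<\tau<x$. Let $S'$ be the component containing $A$ of the subgraph induced by $\{w\mid x_w>\tau\}$. Let $Q$ be the component of $\Gamma-S'$ containing $\Omega$, and let $S$ be the complement of $Q$. These components are taken in the whole graph, regardless of the bar volumes. Every component of $\Gamma-S'$ is adjacent to $S'$, so $S$ is a connected cut.

An edge $ww'$ with $w\in S$ and $w'\in Q$ has $w\in S'$, by the choice of $Q$. It then has $x_{w'}\le\tau<x_w$, by the choice of $S'$. Let $I_{ww'}$ denote the closed interval with endpoints $x_w$ and $x_{w'}$. From (10),
$$\sum_{ww':\ \tau\in I_{ww'}}\kappa_{ww'}\,|x_w-x_{w'}|\ \ge\ M-|q-b|.$$
Integrate over $\tau\in(0,x)$. The integral of the left-hand side is at most $\sum\kappa_{ww'}(x_w-x_{w'})^2\le W$.

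For $x<0$, apply the same argument to the numbers $-x_w$. For $x=0$ there is nothing to prove. ∎

PROPOSITION 4.4. (The two cases)

(i) *If the instance is splittable, there is a design with $1^Th=1$, $h\ge\mu1$ and $h_0\ge1-\varepsilon/2$ for which*
$$W\le b^2+\varepsilon,\qquad G\le a(1-b)+\varepsilon.$$

(ii) *Suppose that the instance is not splittable. Let $h\ge0$ carry the load, with $h_0\le1$ and $W\le\varepsilon^{-2}$. Then*
$$G\ge a(1-a)-\varepsilon,\qquad W+G\ge a-\varepsilon.$$
*If also $h_0\ge1-\varepsilon/2$, then $W\ge a^2-\varepsilon$.*

*Proof.* (i) Let $S$ be a connected cut with $\beta(S)=0$, and choose spanning trees of $S$ and of its complement. Give volume $\delta/m$ to each tree bar, chain bar and link. Give volume $\mu\le\delta/m$ to each remaining graph bar. The main bar receives the rest, so $h_0\ge1-\delta$.

We first construct forces that balance the load. Take $\hat q=b$ and $\hat\lambda=1-b$. Give the chain and the links the forces found in Lemma 4.2, and give zero force to the graph bars outside the trees.

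The horizontal forces applied to $S$ sum to $M\beta(S)+b-\hat q=0$, so its tree can balance them. The other tree contains the pinned node $\Omega$. In each tree bar the horizontal force is, up to sign, the sum of the forces applied to a subtree, and so is at most $B$ in magnitude. The supports absorb the vertical components.

It follows that $|\hat s_i|\ell_i\le B\Lambda^2$ for all $i\ne0$. By (4) and the choice of $L$,
$$J(h)\le\frac{b^2}{1-\delta}+\frac{m^2B^2\Lambda^4}{4L^2\delta}+2a(1-b)\le b^2+2a(1-b)+3\delta.\tag{11}$$
In particular, $W\le4$.

Now consider the actual equilibrium. A graph bar leaving $S$ has volume $\mu$ and length at least one. Its force satisfies $s_i^2\le E\mu W\le\delta^2/m^2$. Equation (10) then gives $|q-b|\le\delta$.

Since $G=a(1-q)$, we obtain $|G-a(1-b)|\le\delta$. Finally, (11) gives $W=J-2G\le b^2+5\delta$.

(ii) By (9) and $h_0\le1$,
$$q^2\le h_0(x+v)^2\le W,$$
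so $|q|\le1/\varepsilon$. Lemma 4.3 and the choice of $M$ give $|x|\le\varepsilon^2$. Since $v\le a$, equation (9) gives $q\le a+\varepsilon^2$. Therefore $G=a(1-q)\ge a(1-a)-\varepsilon$.

If $\lambda=0$, then $q=1$ and $W\ge1$, and the remaining claims follow. If $\lambda>0$, then $v=a$, and
$$W+G\ge q(a+x)+a(1-q)=a+qx\ge a-\varepsilon.$$
If moreover $h_0\ge1-\varepsilon/2$, then
$$W\ge h_0(a+x)^2\ge a^2-\varepsilon/2-2\varepsilon^2\ge a^2-\varepsilon.\qquad∎$$

We can now prove the main result.

THEOREM 4.5. (Hardness below the threshold) *Let $\Phi$ be a criterion and let $1\le\alpha<\rho(\Phi)$. Finding an $\alpha$-approximate design is strongly NP-hard, even for plane trusses on a prescribed ground structure with pinned and roller supports, one point load, one contact constraint with a positive gap, and a lower bound on only one bar volume. If $\Phi$ is work-monotone, this holds with no bounds.*

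*Proof.* Choose rational $a,b\in(0,1)$ for which the quotient in (6) exceeds $\alpha$. For a rational $\varepsilon$ with $0<\varepsilon<\min\{a^2,a(1-a)\}$, put
$$\Phi_{\rm yes}=\Phi\big(b^2+\varepsilon,\ a(1-b)+\varepsilon\big),\qquad\Phi_{\rm no}=\Phi\big(a^2-\varepsilon,\ a(1-a)-\varepsilon\big).$$
Fix $\varepsilon$ so small that
$$\alpha\,\Phi_{\rm yes}<\Phi_{\rm no}\le\Phi(\varepsilon^{-2},0).$$
These constants depend only on $\Phi$ and $\alpha$. Build the truss of Section 4.3. Impose no bounds if $\Phi$ is work-monotone, and impose $h_0\ge1-\varepsilon/2$ otherwise.

Call a load-carrying design *poor* if $W>\varepsilon^{-2}$, or if it satisfies the conclusions of Proposition 4.4(ii). Here we require the first two conclusions in the work-monotone case, and all three otherwise. By the respective monotonicity property, a poor design has $F_\Phi\ge\Phi_{\rm no}$. Whether a rational design is poor can be tested in polynomial time.

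If the instance is not splittable, every load-carrying design in $\mathcal H$ is poor. If it is splittable, then $\inf_{\mathcal H}F_\Phi\le\Phi_{\rm yes}$ by Proposition 4.4(i), so no $\alpha$-approximate design is poor. An $\alpha$-approximate design therefore decides SET SPLITTING. All numbers in the construction are polynomially bounded, so the hardness is strong. ∎

COROLLARY 4.6. *Suppose that* P ≠ NP.

(i) *For the trusses of Theorem 4.5 with no bounds, the least deflection under the load can be approximated in polynomial time within every factor above $4/3$, and within no factor below $4/3$.*

(ii) *For the problems of Section 2, a criterion admits a polynomial-time approximation scheme if and only if the objective is a multiple of $f^Tu+g^T\lambda$.*

*Proof.* Combine Propositions 3.3 and 3.4 with Theorem 4.5. ∎

REMARK 4.7. The design in Proposition 4.4(i) satisfies $h\ge\mu1$. Theorem 4.5 therefore remains true if this small positive lower bound is added to each constructed instance. Every permissible stiffness matrix is then positive definite. Thus the hardness does not come from the singular structures that require special care in [15].

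## 5. Examples and Extensions

**5.1. A Two-Bar Example.** We show, without any complexity assumption, that the factor in Theorem 3.2 cannot be lowered.

Let $a\ne b$ lie in $(0,1)$. Keep the node $A$, the main bar and the floor. Replace the rest of the truss by one horizontal bar from $A$ to a pinned support, and apply the load $(b,-1)$ at $A$. Then
$$\Pi=\tfrac12h_0(x+v)^2+\tfrac12h_1\omega^2x^2-bx-v,\qquad v\le a,\qquad h_0+h_1=1,\qquad h\ge0,$$
where $\omega^2$ is large when the new bar is short. The design $h=(1,0)$ has $(W,G)=(b^2,a(1-b))$.

Give $\omega$ the sign of $b-a$, and put
$$e=\frac{a\omega}{\omega-1},\qquad x^*=\frac e\omega,\qquad v^*=a,\qquad h_1^*=\frac{b/e-1}{\omega-1},\qquad h_0^*=1-h_1^*.$$
For large $|\omega|$ we have $0<h_1^*<1$ and $\lambda^*=1-h_0^*e>0$. Substitution shows that (2) holds. Both bars have $(u^*)^TK_iu^*=e^2$, so $\Pi(u^*,\cdot)$ is constant on $\mathcal H$. Hence this is a saddle point.

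As $|\omega|\to\infty$,
$$(W^*,G^*)=(e^2,a\lambda^*)\to(a^2,a(1-a)).$$
Every quotient in (6) is thus approached. For $b=1/2$ and $a$ near $1$, the saddle point design has compliance near $1$. Transferring the small volume of the horizontal bar to the main bar lowers the compliance to nearly $3/4$.

**5.2. Trusses without Crossings, and Sheets.**

COROLLARY 5.1. *The NP-hardness in Theorem 4.5 also holds for the following classes, with the same kinds of loads, supports and bounds:*

(i) *trusses whose bars meet only at common end nodes;*

(ii) *isotropic plane stress sheets made of linear triangular elements that meet only at vertices, with the element volumes as design variables.*

*Proof.* (i) Since $\sigma_i\ge-b>-1$, the main bar meets the other bars only at $A$. The chain has no crossings either.

Choose $X_0,X_1,\dots$ in turn, so that $w_i$ lies on no line joining an earlier $w_j$ to another node or crossing point of the part already built below height $i$. This excludes only polynomially many values at each step. Every crossing then involves exactly two nonparallel bars, at interior points. Insert a free node at each crossing.

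At a new node, the displacement components along the two bars are independent variables. Minimizing the energy over the new nodes therefore joins the pieces of each old bar in series. Pieces with lengths $\ell_{ij}$ and volumes $h_{ij}$ act as the old bar with volume
$$h_i=\ell_i^2\Big/\sum_j\frac{\ell_{ij}^2}{h_{ij}},$$
which is read as zero if some $h_{ij}=0$.

Thus every new design has the same $W$ and $G$ as an old design $h\ge0$ with the same $h_0$, and Proposition 4.4(ii) applies. Conversely, the design in Proposition 4.4(i) is reproduced by dividing each volume in proportion to the lengths of the pieces. The stiffness matrix is still positive definite when all volumes are positive.

(ii) On each bar of this truss, erect a triangle with a new free apex. Place the apex at the midpoint plus a small rational multiple of the bar vector turned through a right angle. A multiple of polynomial bit length suffices to make different triangles meet only at old nodes.

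The displacement of the apex freely controls the two strain components other than the extension along the base. Minimizing the element's contribution to $u^TK(h)u$ over these components leaves the uniaxial value $Eh_ie_i(u)^2/\ell_i^2$. The sheet therefore has the same functions $W$ and $G$ as the truss. If all strains vanish, the old nodes are fixed and hence so are the apexes, so positive definiteness is preserved. ∎

**5.3. Scope.** The reductions use a prescribed geometry with widely differing element sizes, and the sheets in Corollary 5.1 contain hinges. For ground structures that contain all possible bars, and for sheets that fill a solid square as in the large example of [15], the guarantee of Theorem 3.2 still holds. We have not determined whether a better factor can be achieved in polynomial time for those two classes.
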